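\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Et}{\mathbb{E}^{(t)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eTS}{\epsilon_{\mathtt{TS}}}
\newcommand{\dTS}{\delta_{\mathtt{TS}}}

\title{Optimal Warm Starts for Incentivizing\\ Combinatorial Bandit Exploration}
\author{Claude}
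\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system runs Thompson Sampling on a combinatorial semi-bandit with $d$ atoms, and its users comply only when it is in their interest. Hu, Ngo, Slivkins and Wu showed that they comply after a warm start of $O(d^2\epsilon^{-2}\log(1/\delta))$ samples per atom, where $\epsilon$ and $\delta$ depend on the prior. This quantity can be superexponential in $d$, even for uniform priors. We give smaller bounds, together with matching lower bounds. For arbitrary priors, we remove a factor of $d$. For smooth priors, we replace $\epsilon^{-2}$ with $\gamma^{-1}$, where $\gamma\ge\epsilon$ is a conditional gap. This yields the tight worst-case rate $\Theta(d^{2+2\alpha})$ when the lower tails decay like $\exp(-x^{-\alpha})$; without smoothness, no polynomial bound holds. For Bernoulli rewards and priors comparable to Beta distributions, we determine the required warm start for every family of arms, up to constant factors. It is $O(d^2)$ in general, $O(d)$ for arms of equal size, and $O(1)$ for matroids. The last bound is new even for ordinary multi-armed bandits.
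\end{abstract}

\section{Introduction}

In \emph{incentivized exploration} \citep{KMP}, a bandit algorithm issues recommendations to a stream of agents, each of whom cares only about her own reward. The algorithm sees past outcomes and the agents do not. It is \emph{Bayesian incentive-compatible} (BIC) if no agent gains, in expectation, by deviating from her recommendation.

We study this problem for \emph{combinatorial semi-bandits}, where an arm is a set of \emph{atoms} and beliefs are independent across the $d$ atoms. The main theorem of \citet[Theorem 3.1]{HNSW} states that Thompson Sampling is BIC once each atom has been sampled
\begin{equation}\label{eq:old}
C\,d^2\,\eTS^{-2}\log(1/\dTS)
\end{equation}
times. Here $\eTS$ is the smallest expected positive part of the difference between two arms, and $\dTS$ is the smallest probability that an arm is best. These initial samples have to be bought or gathered by a separate BIC algorithm, so their number matters.

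The bound \eqref{eq:old} can be far from the truth. Take uniform priors, Bernoulli rewards, and the two arms $\{1\}$ and $\{2,\dots,d\}$. Then $\eTS=1/(d+1)!$, whereas we show that exactly $(d+1)(d-2)$ samples per atom are needed.

\xhdr{Our contributions.}
We use two further parameters: the largest number $k\le d$ of atoms in which two adjacent arms differ, and a gap $\gamma\ge\eTS$ measured conditionally on an arm being best. Our main result (Theorem~\ref{thm:main}) is that
\[
2k\,\gamma^{-2}\log(1/\dTS)\quad\text{(any priors)},\qquad
O\big((k+\log(1/\dTS))\,\gamma^{-1}\big)\quad\text{(smooth priors)}
\]
samples per atom suffice. The first bound improves \eqref{eq:old} by a factor $\Omega(d)$ on every instance, and is optimal in terms of $d,\eTS,\dTS$. The second gives $O(d^{2+2\alpha})$ for lower tails of order $\exp(-x^{-\alpha})$, and this exponent is optimal for each $\alpha>0$.

For Bernoulli rewards we obtain an instance-by-instance answer (Theorem~\ref{thm:beta}). It holds up to constant factors for priors comparable to Beta distributions, and is exact for Beta priors of equal strength. We also show that, for any fixed finite collection of priors, the warm start is bounded in terms of $k$ alone (Theorem~\ref{thm:free}). For $K$-armed bandits, these results replace the bounds $O(\log K)$ and $O(K)$ of \citet[Corollaries 4.4 and 4.3]{SS} with constants.

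Finally, \citet[Corollary 3.4]{HNSW} state a bound $O(d^{3+\alpha}\log d)$ with no smoothness assumption. We show that this statement needs correction: under its assumptions the required warm start can be $\exp(\Omega(d^\alpha))$ (Theorem~\ref{thm:rough}). Their main theorem is not affected.

\xhdr{Discussion.}
Our question is how much data Thompson Sampling must be given. We do not design a BIC algorithm to collect the data, and our upper bounds can be combined with any such algorithm. The lower bounds use data with the same number of samples for each atom, as when samples are purchased. They do not concern the number of rounds that a BIC collection algorithm needs.

\xhdr{Related work.}
\citet{MSS} developed BIC algorithms for stochastic bandits. \citet{SS} proved that warm-started Thompson Sampling is BIC for independent arms, and \citet{HNSW} extended this to semi-bandits. These two papers are the closest to ours; we cite their arXiv numbering. We reuse their basic identity for the agent's incentive and their application of the Harris inequality. The monotonicity argument in Lemma~\ref{lem:reduce}(ii) adapts \citet[Lemma 4.6]{SS}.

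\citet{Sellke} treats linear bandits, and improves the initial data collection for semi-bandits. The idea of bounding a conditional gap directly comes from his analysis of linear bandits. \citet{KSG} give a general analysis of posterior sampling with correlated priors and private types, and \citet{SchS} study initial exploration on the unit ball. Our bound for arbitrary priors is a short refinement of the existing arguments. The main new ingredients are a reduction to a one-atom problem, the $1/n$ rate for that problem, and the lower bounds.

\section{Problem Formulation and Preliminaries}

\xhdr{Combinatorial semi-bandits.}
The family $\calA$ of arms consists of at least two subsets of $[d]$. The mean rewards $\theta_1,\dots,\theta_d\in[0,1]$ are drawn independently from known priors, and $\mu(A)=\sum_{\ell\in A}\theta_\ell$. Given $\theta$, each atom $\ell$ has its own independent \emph{tape} of i.i.d.\ rewards in $[0,1]$. Their distribution is a known function of $\theta_\ell$ and has mean $\theta_\ell$. Playing an arm reveals the next entry on the tape of each of its atoms.

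\xhdr{Incentive-compatibility.}
Let $A^{(t)}$ be the arm recommended in round $t$. The round is BIC if
\begin{equation}\label{eq:bic}
\E[\mu(A)-\mu(A')\mid A^{(t)}=A]\ge0
\end{equation}
for all $A,A'\in\calA$ such that $A$ is recommended with positive probability. An algorithm is BIC if all of its rounds are.

\xhdr{Conventions.}
As in \citet{HNSW}, no arm contains another. We write $A^*$ for the arm that maximizes $\mu$, with ties broken by a fixed order on $\calA$. The parameters in \eqref{eq:old} are
\[
\eTS=\min_{A\ne A'}\E[(\mu(A)-\mu(A'))_+],\qquad \dTS=\min_A\Pr[A^*=A].
\]
We assume that both are positive, since \eqref{eq:old} is vacuous otherwise.

\xhdr{Thompson Sampling and warm starts.}
Let $\calF_t$ be the history before round $t$, and let $\Et=\E[\,\cdot\mid\calF_t]$. Thompson Sampling \citep{Thompson} draws $A^{(t)}$ from the law of $A^*$ given $\calF_t$, using fresh randomness.

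A \emph{warm start of size $n$} is a procedure, possibly adaptive and randomized, that reads a bounded initial segment of each tape, of length at least $n$ almost surely. The \emph{static} warm start reads exactly $n$ entries of each tape. The \emph{threshold} $n^*$ is the least integer $n\ge0$ such that every round of Thompson Sampling is BIC after every warm start of size $n$. Thus a single failure at size $n$ shows that $n^*>n$.

\xhdr{Adjacent arms and the conditional gap.}
The indicator vectors of the arms are the vertices of a polytope. Two arms are \emph{adjacent}, written $A\sim A'$, if they span an edge. A vertex maximizes a linear function if it is at least as good as its neighbors, and does so uniquely if it is strictly better. So it suffices to check \eqref{eq:bic} for $A\sim A'$. Define
\[
k=\max_{A\sim A'}|A\triangle A'|,\qquad
\gamma(A,A')=\E[\mu(A)-\mu(A')\mid A^*=A],\qquad
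\gamma=\min_{A\sim A'}\gamma(A,A'),
\]
where pairs are ordered. For the bases of a matroid, $k=2$ \citep{GGMS}. This covers ordinary bandits, all subsets of a given size, and spanning trees.

Both $(\mu(A)-\mu(A'))_+$ and $\one\{A^*=A\}$ are nondecreasing in $\theta_\ell$ for $\ell\in A$, and nonincreasing for $\ell\notin A$. The Harris inequality (Appendix~\ref{app:tools}) therefore gives
\begin{equation}\label{eq:harris}
\gamma(A,A')\ge\E[(\mu(A)-\mu(A'))_+]\ge\eTS .
\end{equation}

\xhdr{Smooth priors.}
Let $H\ge1$. The prior of $\theta_\ell$ is \emph{$H$-smooth} if it has a density $f$ and a distribution function $F$, positive on $(0,1]$, such that
\begin{equation}\label{eq:smooth}
x f(x)\le H\,F(x)\log\big(e/F(x)\big)\qquad\text{for almost all }x\in(0,1),
\end{equation}
and the same holds for the law of $1-\theta_\ell$. For a suitable $H$, this includes every density within constant factors of a $\mathrm{Beta}(u,v)$ density with $u,v\ge1$, and hence Gaussians truncated to $[0,1]$. It also includes
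\[
F_\alpha(x)=\exp(1-x^{-\alpha}),\qquad \alpha>0,
\]
for which $xf/F=\alpha\log(e/F)$ and $(1-x)f/(1-F)$ is bounded.

\section{Thompson Sampling is BIC with fewer samples}\label{sec:upper}

Our main result allows arbitrary arms, reward distributions and adaptively collected data.

\begin{theorem}\label{thm:main}
Let $n\ge1$ be an integer, and suppose that either
\begin{itemize}
\item[(a)] $n\ge 2k\,\gamma^{-2}\log(1/\dTS)$, or
\item[(b)] all priors are $H$-smooth and $n\ge C_H\,(k+\log(1/\dTS))\,\gamma^{-1}$, where $C_H$ depends only on $H$.
\end{itemize}
Then $n^*\le n$. In particular, if a BIC algorithm almost surely holds $n$ samples of each atom at a predetermined time $T_0$, then switching to Thompson Sampling at that time gives a BIC algorithm.
\end{theorem}

\begin{remark}
Since $k\le d$ and $\gamma\ge\eTS$, part (a) applies once $n\ge 2d\,\eTS^{-2}\log(1/\dTS)$. Thompson Sampling itself is unchanged, so its Bayesian regret guarantees \citep{RVR} apply from time $T_0$ onward.
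\end{remark}

For smooth priors, $\gamma$ is at worst polynomially small in $k$, even when $\eTS$ is exponentially small. This makes the dependence on $d$ explicit.

\begin{corollary}\label{cor:poly}
Suppose all priors are $H$-smooth, and let $\Phi=\max_\ell\log(e/\Pr[\theta_\ell\le1/k])$. Then $n^*=O_H(dk\Phi^2)$. In particular, if $\Pr[\theta_\ell\le x]\ge\exp(-Hx^{-\alpha})$ for all $\ell$ and $x\in(0,1]$, then
\[
n^*=O_H(d\,k^{1+2\alpha})\le O_H(d^{2+2\alpha}).
\]
If all arms have the same size, then $n^*=O_H(d)$.
\end{corollary}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:main}(b) (full proofs in Appendix~\ref{app:upper})]
The incentive to play $A$ rather than $A'$ equals $\gamma(A,A')$ minus one bias term for each atom of $A\triangle A'$. Once the other means are fixed, the event $A^*=A$ says only that the mean of this atom lies on one side of a cutoff. The true mean and a posterior sample are exchangeable, so their difference cancels in expectation unless the cutoff separates them. For a smooth prior, both the probability of separation and the size of the difference scale as $n^{-1/2}$. Each bias thus scales as $1/n$, with a coefficient logarithmic in the prior mass on the relevant side of the cutoff. These logarithms sum to $O(k+\log(1/\dTS))$ in conditional expectation.
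\end{proof}

\subsection{The case of Bernoulli rewards}

With Bernoulli rewards we can identify the threshold of each instance. It is governed by the ratio of an arm's prior disadvantage to its conditional advantage:
\[
R=1+\max_{A\sim A'}\frac{\E[\mu(A')-\mu(A)]}{\gamma(A,A')}\ \ge\ 1 .
\]

\begin{theorem}\label{thm:beta}
Assume Bernoulli rewards. Suppose the prior density of each atom $\ell$ is within a factor $\rho\ge1$ of the $\mathrm{Beta}(u_\ell,v_\ell)$ density, where $u_\ell,v_\ell\ge1$. Let $M_-$ and $M_+$ be the smallest and largest values of $u_\ell+v_\ell$. Then, for every family of arms,
\[
M_-(\rho^{-5}R-1)\ \le\ n^*\ \le\ \big\lceil M_+(\rho^{5}R-1)\big\rceil .
\]
Thus $n^*+1=\Theta_{\rho,M_+}(R)$. For Beta priors with $u_\ell+v_\ell=M$ for all $\ell$, we have $n^*=\lceil M(R-1)\rceil$.
\end{theorem}

\begin{corollary}\label{cor:beta}
In the setting of Theorem~\ref{thm:beta}, $n^*\le\rho^7M_+^2k^2$. If all arms have the same size, then $n^*\le2\rho^7M_+^2k$. If the arms are the bases of a matroid, then $n^*\le4\rho^7M_+^2$.
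\end{corollary}

Independence of $d$ does not require any smoothness.

\begin{theorem}\label{thm:free}
Assume Bernoulli rewards. Suppose each prior puts mass at least $p$ within distance $\gamma/(2k)$ of the minimum of its support, and likewise for the maximum. Then
\[
n^*\le1+8k^2\gamma^{-2}\log(1/p).
\]
Consequently, if all priors come from a finite collection $\calC$, then $n^*$ is bounded by a function of $\calC$ and $k$. For matroids, including $K$-armed bandits, $n^*=O_\calC(1)$.
\end{theorem}

\section{Lower bounds for the warm start}\label{sec:lower}

All instances in this section have Bernoulli rewards. The proofs are in Appendix~\ref{app:lower}.

\subsection{Tightness of the upper bounds}

First, $d\,\eTS^{-2}\log(1/\dTS)$ cannot be improved for arbitrary priors, for $\dTS$ ranging from a constant down to $e^{-\Theta(d)}$.

\begin{theorem}\label{thm:lb-general}
For all integers $J\ge1$ and $d\ge3J$ and all $\epsilon\in(0,1/800]$, there is an instance with at most $d$ atoms such that $\eTS\ge\epsilon$, $\dTS\ge\delta:=100^{-J}$, and $n^*\ge c\,d\,\epsilon^{-2}\log(1/\delta)$. Here $c>0$ is an absolute constant.
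\end{theorem}

Next, we match the exponent in Corollary~\ref{cor:poly}. Let $\calA_d$ consist of the arms $\{1\}$ and $\{2,\dots,d\}$.

\begin{theorem}\label{thm:lb-smooth}
Fix $\alpha>0$. If the arms are $\calA_d$ and every prior has distribution function $F_\alpha$, then $n^*=\Theta_\alpha(d^{2+2\alpha})$ as $d\to\infty$.
\end{theorem}

The rates for Beta priors and for arms of equal size are also attained.

\begin{proposition}\label{prop:lb-beta}
(a) Let $M,d\ge2$ be integers. Take the arms $\calA_d$, with prior $\mathrm{Beta}(1,M-1)$ for atom $1$ and $\mathrm{Beta}(M-1,1)$ for the others. Then
\[
n^*=\big((M-1)d+1\big)\big((M-1)d-M\big).
\]
For uniform priors ($M=2$), $n^*=(d+1)(d-2)$ while $\eTS=1/(d+1)!$.

(b) Take two disjoint arms of size $m$, with $\mathrm{Beta}(1,2)$ priors on one and $\mathrm{Beta}(2,1)$ priors on the other. Then $n^*\ge m/6$ for all large $m$.
\end{proposition}

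\subsection{Tail conditions alone do not suffice}

\begin{theorem}\label{thm:rough}
For every $\alpha>0$ there are two priors, each satisfying $\Pr[\theta_\ell>1/2]>0$ and $\Pr[\theta_\ell<x]\ge c_\alpha\exp(-x^{-\alpha})$ on $(0,1]$ for some $c_\alpha>0$, with the following property. For infinitely many $d$, an instance with these priors and the arms $\calA_d$ has $n^*\ge\exp(d^\alpha/5)$.
\end{theorem}

\begin{remark}
Both priors have $0$ in their support, so $\Pr[\mu(A')<\E\mu(A)]>0$ for all $A\ne A'$. These instances therefore meet the assumptions of \citet[Corollary 3.4]{HNSW} and violate its conclusion. The proof of that corollary bounds $\eTS$ below by a constant that depends only on the collection of priors. This step is valid for singleton arms, but Proposition~\ref{prop:lb-beta}(a) shows that it fails in general.
\end{remark}

\appendix

\section{Upper bounds (proofs for Section~\ref{sec:upper})}\label{app:upper}

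\subsection{Reduction to one atom}

Fix a warm start of size $n$, a round $t$ of Thompson Sampling, and arms $A\sim A'$. Put
\[
U=\{A^*=A\},\quad D=A\triangle A',\quad a=|A\setminus A'|,\quad a'=|A'\setminus A|,\quad g=\gamma(A,A').
\]
Note that $a,a'\ge1$. Let $\xi_\ell=\theta_\ell$ for $\ell\notin A$. For $\ell\in A$, let $\xi_\ell=1-\theta_\ell$ and replace each reward $r$ by $1-r$, so that tape $\ell$ always has mean $\xi_\ell$. Then
\[
X:=\mu(A)-\mu(A')=a-\sum_{\ell\in D}\xi_\ell .
\]
Given $\calF_t$, the recommendation is independent of $\theta$ and has the law of $A^*$. Hence $\Pr[A^{(t)}=A]=\Pr[U]$ and $\E[X\one\{A^{(t)}=A\}]=\E[\Et[X]\one_U]$. It follows that
\begin{equation}\label{eq:identity}
\E[X\mid A^{(t)}=A]=\E\big[\Et X\mid U\big]=g-\sum_{\ell\in D}\beta_\ell,
\qquad \beta_\ell:=\E\big[\Et\xi_\ell-\xi_\ell\mid U\big].
\end{equation}
So the BIC condition for this pair is $\sum_{\ell\in D}\beta_\ell\le g$.

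Decreasing a coordinate of $\xi$ preserves $U$. Thus $U=\{\xi_\ell\in I_\ell\}$, where $I_\ell$ has the form $[0,s_\ell]$ or $[0,s_\ell)$ and is determined by the other coordinates $\xi_{-\ell}$. Given $U$ and $\xi_{-\ell}$, the law of $\xi_\ell$ is its prior conditioned on $I_\ell$. Since $X\ge0$ throughout $U$, raising $\xi_\ell$ towards $s_\ell$ shows that
\begin{equation}\label{eq:slack}
X\ge s_\ell-\xi_\ell\qquad\text{on $U$, for each }\ell\in D.
\end{equation}

Now consider a single atom with mean $\xi$. A \emph{signal of size $n$} is a random element $S$, jointly distributed with $\xi$ and its tape, that determines the first $n$ entries. For an initial interval $I$ of positive prior mass, define
\[
b_S(I)=\E\big[\,\E[\xi\mid S]-\xi\ \big|\ \xi\in I\,\big].
\]
Write $b_n(I)$ when $S$ consists of exactly the first $n$ entries. Let $\xi'$ be a fresh draw from the posterior given $S$. The triples $(\xi,\xi',S)$ and $(\xi',\xi,S)$ have the same law, so $\xi'-\xi$ integrates to zero over $\{\xi,\xi'\in I\}$. Therefore
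\begin{equation}\label{eq:cross}
\Pr[\xi\in I]\,b_S(I)=\E\big[(\xi'-\xi)\one\{\xi\in I,\ \xi'\notin I\}\big]\ge0 .
\end{equation}

\begin{lemma}\label{lem:reduce}
(i) We have $\beta_\ell=\E[b_S(I_\ell)\mid U]$, where $S$ is a signal of size $n$ whose law may depend on $\xi_{-\ell}$. In the first round after the static warm start, $\beta_\ell=\E[b_n(I_\ell)\mid U]$.

(ii) For Bernoulli rewards, $\beta_\ell\le\E[b_n(I_\ell)\mid U]$ in every round, after every warm start of size $n$.
\end{lemma}

\begin{proof}
Let $\calH_j$ be generated by the first $j$ entries of tape $\ell$, together with $\xi_{-\ell}$, all other tapes, and the random seeds of the algorithms. Let $N\ge n$ be the number of entries of tape $\ell$ read before round $t$. Then $N$ is a bounded stopping time for $(\calH_j)$, and $\calF_t\subset\calH_N$.

By independence, the law of $\xi_\ell$ given $\calH_j$ is its ordinary posterior given $j$ entries. Its law given $\calH_N$ is therefore the ordinary posterior evaluated at the $N$ entries read, which is $\calF_t$-measurable. Hence
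\[
\Et\xi_\ell=\E[\xi_\ell\mid\calF_t,\xi_{-\ell}]=\E[\xi_\ell\mid\calH_N].
\]
For (i), condition on $\xi_{-\ell}$ and let $S$ be the history. In the static case $N=n$.

For (ii), let $\Gamma_j=\Cov(\xi_\ell,\one\{\xi_\ell\notin I_\ell\}\mid\calH_j)$. Then $\E\Gamma_N=\Pr[U]\,\beta_\ell$ and $\E\Gamma_n=\Pr[U]\,\E[b_n(I_\ell)\mid U]$. The law of total covariance gives
\[
\Gamma_j-\E[\Gamma_{j+1}\mid\calH_j]
=\Cov\big(\E[\xi_\ell\mid\calH_{j+1}],\ \Pr[\xi_\ell\notin I_\ell\mid\calH_{j+1}]\ \big|\ \calH_j\big).
\]
Observing a one reweights the posterior by $x$, and observing a zero reweights it by $1-x$. The former posterior stochastically dominates the latter. So both arguments of the covariance are nondecreasing in the new bit, and the covariance is nonnegative. Thus $\Gamma_j$ is a supermartingale, and optional stopping gives $\E\Gamma_N\le\E\Gamma_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

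\xhdr{Part (a).}
Let $\hat X$ be obtained from $X$ by replacing each mean with the average of the first $n$ entries of its tape, and let $W=X-\hat X$. Hoeffding's lemma gives $\E e^{\lambda W}\le e^{\lambda^2k/(8n)}$ for all real $\lambda$. Since $\hat X$ is $\calF_t$-measurable, $Z:=X-\Et X$ equals $W-\Et W$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E e^{\lambda Z}\le\big(\E e^{2\lambda W}\;\E e^{-2\lambda W}\big)^{1/2}\le e^{\lambda^2k/(2n)}.
\]
Apply \eqref{eq:cond} and optimize over $\lambda$ to get
\begin{equation}\label{eq:slow}
\sum_{\ell\in D}\beta_\ell=\E[Z\mid U]\le\sqrt{2k\log(1/\Pr[U])/n}.
\end{equation}
By the choice of $n$, this is at most $\gamma$. \qed

\xhdr{Part (b).}
In this and the next subsection, $C,c>0$ depend only on $H$. For an $H$-smooth law put $\phi=\log(e/F)$. This function is nonincreasing, and $\phi(1)=1$. Condition \eqref{eq:smooth} says that $-x\phi'(x)\le H\phi(x)$, so
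\begin{equation}\label{eq:phi}
\phi(x)\le(y/x)^H\phi(y)\qquad(0<x\le y\le1).
\end{equation}
Fix $s\in(0,1]$ and let $\Lambda=4^HH\phi(s)$. Then $xf(x)/F(x)\le\Lambda$ for almost all $x\ge s/4$. Integrating, with $F=1$ beyond $1$, we obtain
\begin{equation}\label{eq:doubling}
F(\lambda s)\le\lambda^\Lambda F(s)\quad(\lambda\ge1),\qquad
F(\lambda s)\ge\lambda^\Lambda F(s)\quad(1/4\le\lambda\le1).
\end{equation}

\begin{lemma}\label{lem:fast}
If the law of $\xi$ is $H$-smooth, then $b_S([0,s])\le C\phi(s)/n$ for every $s\in(0,1]$ and every signal $S$ of size $n\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exponential moment on the crossing event.}
Let $\hat\xi$ be the average of the first $n$ entries, and put
\[
V=n\Big(\sqrt{\hat\xi}-\sqrt\xi\Big)^2,\qquad
V'=n\Big(\sqrt{\hat\xi}-\sqrt{\xi'}\Big)^2,\qquad
Y=n\big(\sqrt{\xi'}-\sqrt\xi\big)^2 .
\]
By \eqref{eq:sqrt}, $\E[e^{V/2}\mid\xi]\le3$. Let $E=\{\xi\le s<\xi'\}$ and $E'=\{\xi'\le s<\xi\}$. Exchanging $\xi$ and $\xi'$ on the event $\{V'>V\}$ gives
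\[
\E[e^{Y/16}\one_E]\le\E\big[e^{Y/16}\one_{E\cup E'}\one\{V\ge V'\}\big].
\]
On the event on the right, $n(\sqrt\xi-\sqrt s)^2\le Y\le4V$. There we have
\[
e^{Y/16}=e^{Y/8}e^{-Y/16}\le e^{V/2}e^{-n(\sqrt\xi-\sqrt s)^2/16}.
\]
Consequently,
\[
\E[e^{Y/16}\one_E\mid\xi\le s]\ \le\ Q:=\frac{3}{F(s)}\,\E\,e^{-n(\sqrt\xi-\sqrt s)^2/16}.
\]
In particular $\Pr[E\mid\xi\le s]\le\min(1,Q)$, and Jensen's inequality gives $\E[Y\one_E\mid\xi\le s]\le16\log(1+Q)$. On $E$ we have $\xi'-\xi\le2\sqrt{sY/n}+Y/n$. So \eqref{eq:cross} and Cauchy--Schwarz yield
\begin{equation}\label{eq:bQ}
b_S([0,s])\le8\sqrt{\frac sn\,\min(1,Q)\log(1+Q)}+\frac{16}{n}\log(1+Q).
\end{equation}

\emph{Step 2: two bounds on $Q$.}
First, $Q\le3/F(s)$, so the second term of \eqref{eq:bQ} is at most $32\phi(s)/n$.

Next, for $u>0$, \eqref{eq:doubling} gives $F((1+u)^2s)\le e^{2\Lambda u}F(s)$ and $F((1-u)_+^2s)\ge(1-2\Lambda u)F(s)$. The latter follows from Bernoulli's inequality if $u\le1/2$, and is trivial otherwise. Hence
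\[
\Pr\big[\,|\sqrt\xi-\sqrt s|\le u\sqrt s\,\big]\le4\Lambda u\,e^{2\Lambda u}F(s).
\]
Put $z=\Lambda/\sqrt{ns}$. Taking $u=w/\sqrt{ns}$ and using $2zw\le w^2/32+32z^2$, we get
\begin{align*}
Q&=\frac3{F(s)}\int_0^\infty\Pr\big[\sqrt n\,|\sqrt\xi-\sqrt s|\le w\big]\,\frac w8\,e^{-w^2/16}\,dw\\
&\le\frac{3z}2\int_0^\infty w^2e^{2zw-w^2/16}\,dw\ \le\ Cz\,e^{32z^2}.
\end{align*}
It follows that $\min(1,Q)\log(1+Q)\le Cz^2$: bound the left side by $Q^2$ if $z\le1$, and by $\log(1+Q)$ if $z>1$. The first term of \eqref{eq:bQ} is thus at most $Cz\sqrt{s/n}=C\Lambda/n$.
\end{proof}

Let $\phi_\ell$ be the function $\phi$ for the law of $\xi_\ell$. The variables $\phi_\ell(\xi_\ell)-1$ are independent standard exponentials, so $\E\exp(\frac12\sum_{\ell\in D}\phi_\ell(\xi_\ell))=(2\sqrt e)^{|D|}$. By \eqref{eq:cond},
\begin{equation}\label{eq:entropy}
\sum_{\ell\in D}\E[\phi_\ell(\xi_\ell)\mid U]\le3k+2\log(1/\dTS).
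\end{equation}
On $U$ we have $\phi_\ell(s_\ell)\le\phi_\ell(\xi_\ell)$. Lemmas~\ref{lem:reduce}(i) and~\ref{lem:fast} now give
\[
\sum_{\ell\in D}\beta_\ell\le C\,\big(k+\log(1/\dTS)\big)/n,
\]
which is at most $\gamma$ when $C_H$ is large enough. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

Apply \eqref{eq:phi} with $x=1/2$, $y=1$ to the laws of $\theta_\ell$ and $1-\theta_\ell$. Each of the events $\theta_\ell<1/2$ and $\theta_\ell>1/2$ then has probability at least $2\tau:=\exp(-2^H)$. In particular $\E\theta_\ell\ge\tau$.

\emph{Bounding $\dTS$.}
Suppose $\theta_\ell>1/2$ for $\ell\in A$ and $\theta_\ell<1/(2k)$ for $\ell\notin A$. Then $A$ strictly beats all its neighbors, so $A^*=A$. Independence and \eqref{eq:phi} give
\begin{equation}\label{eq:delta}
\log(1/\dTS)\le2^Hd\,\Phi .
\end{equation}
For arms of equal size we can replace $1/(2k)$ by $1/2$, which gives $\log(1/\dTS)\le2^Hd$.

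\emph{Bounding $\gamma$.}
Conditioning $\xi_\ell$ on an initial interval cannot raise its mean, so $\E[\theta_\ell\mid U]\ge\tau$ for $\ell\in A$. Hence $\sum_{\ell\in A'\setminus A}\E[\theta_\ell\mid U]\ge\tau a-g$. So either $g\ge\tau/2$, or some $\ell\in A'\setminus A$ satisfies
\[
\E[s_\ell\mid U]\ge\E[\theta_\ell\mid U]\ge2y,\qquad y:=\tau a/(4a').
\]
Consider the second case. By \eqref{eq:doubling},
\[
\E[s-\xi\mid\xi\le s]=s\int_0^1\frac{F(\lambda s)}{F(s)}\,d\lambda\ \ge\ s\int_{1/4}^1\lambda^\Lambda\,d\lambda\ \ge\ \frac{c\,s}{\phi(s)}.
\]
Together with \eqref{eq:slack}, this gives
\[
g\ \ge\ c\,\E\Big[\frac{s_\ell}{\phi_\ell(s_\ell)}\ \Big|\ U\Big]
\ \ge\ \frac{c\,\E[s_\ell\one\{s_\ell\ge y\}\mid U]}{\phi_\ell(y)}
\ \ge\ \frac{c\,y}{\phi_\ell(y)} .
\]
Since $y\ge\tau/(4k)$, \eqref{eq:phi} gives $\phi_\ell(y)\le C\Phi$. In both cases, then, $g\ge c/(k\Phi)$. For arms of equal size, $y=\tau/4$ and $g\ge c$.

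Substitute these bounds into Theorem~\ref{thm:main}(b). Under the tail condition, $\Phi\le1+Hk^\alpha$. \qed

\subsection{Proofs for Bernoulli rewards}

Let $P_x$ denote the law of $n$ independent Bernoulli variables with mean $x$.

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
For a prior density $f$, let $B_n^f(s)=F(s)\,b_n([0,s])$. By \eqref{eq:cross},
\[
B_n^f(s)=\int_0^s\!\!\int_s^1(y-x)f(x)f(y)\sum_{z\in\{0,1\}^n}\frac{P_x(z)P_y(z)}{\int_0^1P_w(z)f(w)\,dw}\;dy\,dx .
\]
Suppose $f$ is within a factor $\rho$ of a density $f_0$. Then $B_n^f$ is within a factor $\rho^3$ of $B_n^{f_0}$, and $B_0^f$ is within a factor $\rho^2$ of $B_0^{f_0}$.

If $f_0$ is $\mathrm{Beta}(u,v)$ and $M=u+v$, the posterior mean under $f_0$ has conditional expectation $(u+n\xi)/(M+n)$ given $\xi$. Subtracting $\xi$ leaves $\frac{M}{M+n}(u/M-\xi)$. Thus $B_n^{f_0}=\frac M{M+n}B_0^{f_0}$. Reflection only swaps $u$ and $v$, so for each $\xi_\ell$,
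\[
\rho^{-5}\frac{M_-}{M_-+n}\,b_0(I)\ \le\ b_n(I)\ \le\ \rho^5\frac{M_+}{M_++n}\,b_0(I).
\]
Moreover,
\begin{equation}\label{eq:b0}
\sum_{\ell\in D}\E[b_0(I_\ell)\mid U]=\sum_{\ell\in D}\big(\E\xi_\ell-\E[\xi_\ell\mid U]\big)=g-\E X .
\end{equation}
This is at most $Rg$, with equality for a pair attaining the maximum in $R$.

If $n\ge M_+(\rho^5R-1)$, Lemma~\ref{lem:reduce}(ii) gives $\sum_{\ell\in D}\beta_\ell\le g$ for every pair. If $n<M_-(\rho^{-5}R-1)$, Lemma~\ref{lem:reduce}(i) gives $\sum_{\ell\in D}\beta_\ell>g$ for the maximizing pair, in the first round after the static warm start.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
For $\mathrm{Beta}(u,v)$ with $v\ge1$, the ratio $F(x)/x^u$ is proportional to $\int_0^1y^{u-1}(1-xy)^{v-1}dy$, and so is nonincreasing. Therefore
\[
\int_0^s(s-x)f(x)\,dx=\int_0^sF(x)\,dx\ge\frac{sF(s)}{u+1}.
\]
Equivalently, $\int_0^sxf(x)\,dx\le u\int_0^s(s-x)f(x)\,dx$. For a density within a factor $\rho$ of this one, the same holds with $\rho^2u$ in place of $u$. By \eqref{eq:slack}, $\E[\xi_\ell\mid U]\le\rho^2(M_+-1)g$ for all $\ell\in D$. Hence
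\[
a=g+\sum_{\ell\in D}\E[\xi_\ell\mid U]\le\rho^2M_+|D|\,g .
\]
By \eqref{eq:b0}, $g-\E X\le|D|$. So $R\le\rho^2M_+\max_{A\sim A'}|D|^2/a$. Now apply Theorem~\ref{thm:beta}, using $a\ge1$ in general, $a=|D|/2$ for arms of equal size, and $k=2$ for matroids.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\eta=\gamma/(2k)$ and $n\ge\max(1,\,2\eta^{-2}\log(1/p))$. By Lemma~\ref{lem:reduce}(ii), it suffices to show that $b_n(I)\le2\eta$ for every initial interval $I$ of positive mass.

Let $x_0$ be the minimum of the support of $\xi$, and let $I_0=[0,x_0+\eta]\cap[0,1]$. This interval has mass at least $p$. If $I\supseteq I_0$, the proof of \eqref{eq:slow} for a single atom gives $b_n(I)\le\sqrt{2\log(1/p)/n}\le\eta$.

Suppose $I\subset I_0$. Let $h(x)$ be the expectation of the posterior mean given $\xi=x$. The posterior mean is nondecreasing in the number of ones, so $h$ is nondecreasing on the support. Thus
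\[
\E[h(\xi)\mid\xi\in I]\le\E[h(\xi)\mid\xi\in I_0]=\E[\xi\mid\xi\in I_0]+b_n(I_0)\le x_0+2\eta .
\]
Since $\E[\xi\mid\xi\in I]\ge x_0$, we get $b_n(I)\le2\eta$.

Finally, $\E[X_+]$ depends only on the priors of the at most $k$ atoms in $D$ and on which arm contains each. For given $\calC$ and $k$ it has finitely many possible values. By \eqref{eq:harris}, the smallest positive one is a lower bound on $\gamma$. Then $p$ can be chosen in terms of $\calC$ and $k$ as well.
\end{proof}

\section{Lower bounds (proofs for Section~\ref{sec:lower})}\label{app:lower}

We keep the notation of Appendix~\ref{app:upper}, and let $t$ be the first round after the static warm start of size $n$. For the family $\calA_d$, we take $A=\{1\}$ and write $m=d-1$ and $\Sigma=\sum_{j=2}^d\theta_j$.

\subsection{Proof of Theorem~\ref{thm:lb-general}}

\emph{The instance.}
Set
\[
q=\lfloor d/(3J)\rfloor,\quad m=Jq\ge d/6,\quad r=\sqrt{mJ}/2,\quad \Delta=100\epsilon,\quad \eta=\Delta/r\le1/4 .
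\]
Arm $A$ has $m$ atoms with means $1/2+\eta\sigma_\ell$, where the $\sigma_\ell$ are independent uniform signs. Arms $B_1,\dots,B_J$ share $m-1$ further atoms, whose means are known to be $1/2$. Each $B_j$ also has a private atom. Its mean is $1/2+\Delta$ (high) with probability $0.99$, and $1/2-\Delta$ (low) otherwise. Ties are broken against $A$. There are $2m-1+J\le d$ atoms.

\emph{Its parameters.}
Let $Z=\sum_\ell\sigma_\ell$. Then $\mu(A)-\mu(B_j)$ equals $\eta(Z-r)$ if the private atom is high, and $\eta(Z+r)$ if it is low. By Jensen's inequality, the positive and negative parts of this difference have means at least $0.01\Delta$ and $0.99\Delta$. Also $\E[(\mu(B_i)-\mu(B_j))_+]=0.0198\Delta$ for $i\ne j$. So $\eTS\ge\epsilon$.

Let $G=\{Z>r\}\subset U$. Split the signs into $J$ blocks of size $q$. A block sum has second moment $q$ and fourth moment at most $3q^2$. By the Paley--Zygmund inequality and symmetry, it exceeds $\sqrt q/2$ with probability at least $3/32$. Hence $\Pr[G]\ge(3/32)^J$. Arm $B_j$ is best whenever $Z\le0$ and its private atom is the only high one. This has probability at least $100^{-J}$, so $\dTS\ge100^{-J}$.

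\emph{Failure of BIC.}
On $U\setminus G$ all private atoms are low, which has probability $100^{-J}\le\Pr[G]/9$. So $\Pr[G\mid U]\ge0.9$. Since $G$ is independent of the data on $B_1$,
\[
\E[\Et\mu(B_1)\mid U]\ \ge\ m/2+0.9\cdot0.98\,\Delta-0.1\,\Delta\ >\ m/2+\Delta/2 .
\]
Write $P_\pm=P_{1/2\pm\eta}$. By symmetry, $\E[\Et\sigma_\ell\mid\theta]=\kappa\sigma_\ell$, where
\[
\kappa=\sum_z\frac{(P_+(z)-P_-(z))^2}{2(P_+(z)+P_-(z))}
\le\sum_z\Big(\sqrt{P_+(z)}-\sqrt{P_-(z)}\Big)^2
=2-2(1-4\eta^2)^{n/2}\le8n\eta^2 .
\]
From \eqref{eq:cond} and $\E e^{\lambda Z}\le e^{m\lambda^2/2}$, we get $\E[Z\mid U]\le\sqrt{2mJ\log(32/3)}\le5r$. Therefore
\[
\E[\Et\mu(A)\mid U]\le m/2+40\,n\eta^2\Delta .
\]
By \eqref{eq:identity}, BIC fails whenever $n\le1/(80\eta^2)=mJ/(320\Delta^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lb-smooth}}

Corollary~\ref{cor:poly} gives the upper bound. For the lower bound, let $m$ be large; all constants depend only on $\alpha$. The prior density is $f(x)=\alpha x^{-1-\alpha}F_\alpha(x)$, and $U=\{\Sigma\le\theta_1\}$ up to a null set.

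\emph{Step 1: the gap is small.}
Let $\lambda\in(0,1)$ and $y=\lambda^{-\alpha}\ge1+\alpha(1-\lambda)$. Then
\[
\lambda f(\lambda x)/f(x)=y\,e^{-(y-1)x^{-\alpha}}\le e^{-(y-1)(x^{-\alpha}-1)} .
\]
If $m$ positive numbers $x_j$ sum to at most $1$, convexity gives $\sum_jx_j^{-\alpha}\ge m^{1+\alpha}$. A change of variables now shows, for $v\in(0,1]$, that
\[
\Pr[\Sigma\le\lambda v]\le e^{-\alpha(1-\lambda)(m^{1+\alpha}-m)}\;\Pr[\Sigma\le v].
\]
Integrating over $\lambda$ gives $\E[v-\Sigma\mid\Sigma\le v]\le1/(\alpha(m^{1+\alpha}-m))$. Taking $v=\theta_1$, we obtain $g\le Cm^{-1-\alpha}$.

\emph{Step 2: the cutoffs are of order $1/m$.}
For $j\ge2$ we have $s_j=\theta_j+X$ on $U$. By symmetry, $\E[s_j\mid U]\le1/m+g\le2/m$. Here $\phi_j(x)=x^{-\alpha}$ and $\Phi=d^\alpha$, so \eqref{eq:entropy}, \eqref{eq:delta} and symmetry give
\[
\E[s_j^{-\alpha}\mid U]\le\E[\theta_j^{-\alpha}\mid U]\le Cm^\alpha .
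\]
Two applications of Markov's inequality show that $\Pr[c_1/m\le s_j\le8/m\mid U]\ge1/2$ for some $c_1>0$.

\emph{Step 3: each such cutoff creates bias.}
Let $n\ge m^{1+2\alpha}$ and $s\in[c_1/m,8/m]$. Put $h=\sqrt{s/n}\le\sqrt8\,m^{-1-\alpha}$. For large $m$, the interval $[s-2h,s+2h]$ lies in $[s/2,1/2]$. On it, $|(\log f)'|\le Cm^{1+\alpha}$, and hence $f\ge cf(s)$.

Let $I_-=[s-2h,s-h]$ and $I_+=[s+h,s+2h]$. Any posterior $\pi$ puts mass at least $1/2$ on one side of $s$, so
\[
\iint(y-x)\one\{x\le s<y\}\,\pi(dx)\,\pi(dy)\ \ge\ \frac h2\min\big(\pi(I_-),\pi(I_+)\big).
\]
Averaging over the data and using \eqref{eq:cross},
\begin{align*}
F_\alpha(s)\,b_n([0,s])
&\ge\frac h2\sum_z\min\Big(\int_{I_-}f(x)P_x(z)\,dx,\ \int_{I_+}f(x)P_x(z)\,dx\Big)\\
&\ge c\,h f(s)\int_{I_-}\sum_z\min\big(P_x(z),P_{x+3h}(z)\big)\,dx .
\end{align*}
For $x\in I_-$ we have $\mathrm{KL}(P_x\|P_{x+3h})\le9nh^2/(s/2)=18$. By the Bretagnolle--Huber inequality, the inner sum is at least $e^{-18}/2$. Hence
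\[
b_n([0,s])\ge c\,h^2f(s)/F_\alpha(s)=c\,\alpha s^{-\alpha}/n\ge c'm^\alpha/n .
\]

Since $b_n\ge0$ everywhere, Steps 2 and 3 and Lemma~\ref{lem:reduce}(i) give $\sum_\ell\beta_\ell\ge c'm^{1+\alpha}/(2n)$. Take $n=\lfloor c_2m^{2+2\alpha}\rfloor$, which is at least $m^{1+2\alpha}$ for large $m$. If $c_2$ is small enough, Step 1 shows that $\sum_\ell\beta_\ell>g$, so BIC fails. \qed

\subsection{Proof of Proposition~\ref{prop:lb-beta}}

(a) Each $\xi_\ell$ has density proportional to $x^{M-2}$, and $X=1-\sum_\ell\xi_\ell$. Given $U$, the vector $(\xi_1,\dots,\xi_d,X)$ is Dirichlet with parameters $(M-1,\dots,M-1,1)$. Thus $g=1/((M-1)d+1)$. Also $-\E X=((M-1)d-M)/M\ge0$, so this ordered pair attains the maximum in $R$. Theorem~\ref{thm:beta} gives the formula. For $M=2$ we have $\Pr[U]=1/d!$, so $\eTS=\E[X_+]=g\Pr[U]=1/(d+1)!$.

(b) Let $A$ be the arm with $\mathrm{Beta}(1,2)$ priors, so that $\E X=-m/3$. The function $G(x)=\Pr[X\ge x]$ is log-concave. By the central limit theorem, $G(-m/3)\ge1/e$ for large $m$. By Hoeffding's inequality, $G(0)\le e^{-m/9}$. The chord of $\log G$ over $[-m/3,0]$ therefore has slope at most $-1/6$ for large $m$. Concavity gives $G(x)\le G(0)e^{-x/6}$ for $x\ge0$, so $g\le6$. By Theorem~\ref{thm:beta}, $n^*\ge3\cdot(m/3)/6=m/6$. \qed

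\subsection{Proof of Theorem~\ref{thm:rough}}

\emph{The priors.}
With probability $1/2$ let $\theta_1=1$, and otherwise let it be uniform on $[0,1]$. This prior meets the tail condition, because $x\exp(x^{-\alpha})$ is bounded below on $(0,1]$.

Choose an integer $L\ge6$ with $L^\alpha\ge4$. For $i\ge0$, put
\[
m_i=L^i,\qquad \eta_i=\frac{e^{-m_i^\alpha}}{m_i+1},\qquad x_i=\frac{1-\eta_i}{m_i}.
\]
The other atoms take values in $\{x_0,x_1,\dots\}$, with $\Pr[\theta_j<x_i]=e^{-m_i^\alpha}$. For $x\in(x_{i+1},x_i]$ we have $\Pr[\theta_j<x]=e^{-m_i^\alpha}\ge\exp(-x^{-\alpha})$, and for $x>x_0$ this probability is $1$. Also $x_0>1/2$. So this prior meets both conditions.

\emph{Given $U$, the sum $\Sigma$ is almost $1$.}
Take $m=m_i$ with $i$ large. Write
\[
v=\Pr[\theta_j<x_i]=e^{-m^\alpha},\qquad w=\Pr[\theta_j=x_i]\ge\tfrac12e^{-m^\alpha/4}.
\]
If $\theta_1=1$ and all other means equal $x_i$, then $A$ is strictly best. So $\Pr[U]\ge w^m/2$.

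Let $r$ and $r'$ count the atoms $j\ge2$ with $\theta_j<x_i$ and $\theta_j>x_i$, respectively. Since $x_{i-1}\ge3x_i$, on $U$ we have
\[
(m-r+2r')\,x_i\le\Sigma\le1\le(m+1)\,x_i .
\]
This forces $r'\le r$. Summing over the positions of these atoms, and using $m^2v/w^2\le4m^2e^{-m^\alpha/2}$,
\[
\Pr[r\ge1\mid U]\le\frac2{w^m}\sum_{b\ge1}\sum_{b'=0}^{b}m^{b+b'}v^bw^{m-b-b'}
\le2\sum_{b\ge1}(b+1)\Big(\frac{m^2v}{w^2}\Big)^b\le Cm^2e^{-m^\alpha/2}.
\]
When $r=0$ we have $\Sigma\ge1-\eta_i$. Hence $\E[\Sigma\mid U]\ge1-C'm^2e^{-m^\alpha/2}$.

\emph{Failure of BIC.}
The posterior mean of $\theta_1$ is largest when all $n$ samples are ones. It then equals
\[
1-\frac{\int_0^1(1-x)x^n\,dx}{1+\int_0^1x^n\,dx}=1-\frac1{(n+2)^2}.
\]
Since each $\beta_j\ge0$, we have $\E[\Et\Sigma\mid U]\ge\E[\Sigma\mid U]$. By \eqref{eq:identity}, BIC requires $(n+2)^{-2}\le C'm^2e^{-m^\alpha/2}$. For large $i$, this forces $n\ge\exp(d^\alpha/5)$. \qed

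\section{Standard probabilistic tools}\label{app:tools}

\xhdr{Conditioning.}
For a random variable $Z$, an event $U$ of positive probability and $\lambda>0$, Jensen's inequality gives
\begin{equation}\label{eq:cond}
\lambda\,\E[Z\mid U]\le\log\E[e^{\lambda Z}\mid U]\le\log\E e^{\lambda Z}+\log(1/\Pr[U]).
\end{equation}

\xhdr{Harris inequality} \citep{Harris}.
Two bounded functions of independent real random variables have nonnegative covariance if, in each coordinate, both are nondecreasing or both are nonincreasing.

\xhdr{Hoeffding's bounds} \citep{Hoeffding}.
A variable $Y\in[0,1]$ satisfies $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$. Hence a sum of $N$ independent such variables exceeds its mean by $h\ge0$ with probability at most $e^{-2h^2/N}$.

Let $\hat x$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $x$. Then $\Pr[\hat x\ge y]\le e^{-n\,\mathrm{kl}(y,x)}$ for $y\ge x$, and likewise for the lower tail. Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Comparison with the Hellinger and $\chi^2$ divergences gives
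\[
(\sqrt y-\sqrt x)^2\le\mathrm{kl}(y,x)\le\frac{(y-x)^2}{x(1-x)}.
\]
In particular,
\begin{equation}\label{eq:sqrt}
\Pr\Big[n\big(\sqrt{\hat x}-\sqrt x\big)^2\ge v\Big]\le2e^{-v}\qquad(v\ge0).
\end{equation}

\xhdr{Paley--Zygmund inequality.}
If $Y\ge0$ and $0<\E Y^2<\infty$, then $\Pr[Y>\lambda\E Y]\ge(1-\lambda)^2(\E Y)^2/\E Y^2$ for $\lambda\in(0,1)$.

\xhdr{Bretagnolle--Huber inequality} \citep{BH}.
Distributions $P,P'$ on a finite set satisfy $\sum_z\min(P(z),P'(z))\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

\xhdr{Log-concavity} \citep{Prekopa}.
A sum of independent variables with log-concave densities has a log-concave density and a log-concave survival function.

\end{document}
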